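\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defs}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\aW}{\alpha_{\mathrm W}}

\begin{document}

\title{Most Efficient Model-Free OHLC Variance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that high and low prices improve the estimation of variance for every continuous martingale with a finite fourth moment, whatever its volatility. An explicit quadratic function of the open, high, low and close (OHLC) prices is exactly unbiased for the integrated variance. On every sampling grid, its mean squared error is at most $0.652$ times that of the realized variance, and for the Wiener process the ratio is $0.185$. The best ratio that any estimator can guarantee for arbitrarily many intervals is attained within a one-parameter quadratic family, and it exceeds $0.650$. The main tool is a polynomial inequality of degree four between the high, low and close values.
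\end{abstract}

\section{Introduction}

Price databases usually keep four numbers per time interval: the open, the high, the low and the close. If the log-price is a Wiener process, these numbers measure its variance more than seven times as efficiently as the squared return does. The squared return, however, needs no model. It is unbiased for every square-integrable martingale, and this is a main reason why the sum of squared returns, or realized variance, is the standard measure of price variation. The usual OHLC estimators are calibrated on one law, and they can be badly biased when the volatility reacts to the price within the interval. The basic question is therefore whether the high and the low are still useful when the process is arbitrary and unknown.

We show that they are, and we determine the gain that can be guaranteed. Let $H_i,L_i,C_i$ be the high, low and close of the log-price in the $i$-th interval, measured from its open. Let $D$ be the integrated variance over all $n$ intervals, and put
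\[
V=\sum_{i=1}^n\left[C_i^2+\frac{H_i(H_i-2C_i)+L_i(L_i-2C_i)}{4-4\ln 2}\right].
\]
For every continuous martingale with a finite fourth moment, every $n$, and every grid of stopping times, we prove that $\E[V]=\E[D]$ and
\begin{equation}\label{main}
\E\big[(V-D)^2\big]\;\le\;0.652\;\E\Big[\Big(\sum_{i=1}^n C_i^2-D\Big)^2\Big].
\end{equation}
No limit is taken. The volatility may be rough, may jump, and may depend on the price path in any way. Thus the realized variance is inadmissible in the class of all continuous martingales as soon as highs and lows are recorded. We also prove that $0.652$ cannot be replaced by $0.650$ for all $n$ by any estimator, even one that is biased, is not homogeneous, or combines the intervals nonlinearly.

The relation to earlier work is as follows. Parkinson (1980), Garman and Klass (G\&K) (1980), Rogers and Satchell (R\&S) (1991) and Meilijson (2011) constructed OHLC estimators for the Wiener process. Saichev, Sornette and Filimonov (2009), whose paper is our starting point, set out to treat arbitrary processes. They found the most efficient homogeneous estimator for any process whose law is known up to scale, and Saichev et al.\ (2014) extended the method to bridges. These estimators depend on the assumed law. Christensen and Podolskij (2007), Kl\"o\ss ner (2008) and Bollerslev, Li and Li (2024) allow stochastic volatility. Their efficiency results are high-frequency limits, under conditions that make the price asymptotically a Wiener process within each interval.

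The unbiasedness of $V$ is a direct consequence of the martingales of Az\'ema and Yor (1979). As we recall, B.~Dupire proposed a high--low estimator based on this principle in lectures on ``tradable'' estimates of historical volatility; we have not consulted a written version. We claim no novelty for the unbiasedness. Ob\l\'oj (2006) characterized the local martingales that are functions of a Wiener process and its maximum, and our auxiliary Theorem~\ref{rigid} is a homogeneous two-sided analogue. Deriving a martingale inequality from a deterministic one is the method of Burkholder (1991); see Acciaio et al.\ (2013) for Doob's inequality. To our knowledge, the uniform comparison with the realized variance (Theorem~\ref{dom}) and its optimality (Theorem~\ref{minimax}) are new.

Section~2 defines the estimators and computes their mean squared error. Section~3 proves \eqref{main} and finds the best constant in closed form for a range of the estimators. Section~4 proves optimality among all OHLC estimators. Section~5 treats the Wiener process, drift and jumps, and Section~6 concludes. The Appendix contains the calculations on stopped Wiener processes.

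\section{Variance of continuous martingales: models, definitions and properties}

\subsection{Log-price processes and their integrated variance}

\begin{defs}
We denote by $\M$ the class of continuous martingales $X(t)$, $0\le t\le1$, on arbitrary filtered probability spaces, with $X(0)=0$ and $\E[X^4(1)]<\infty$. The \emph{integrated variance} of $X$ is its quadratic variation $D=\langle X\rangle(1)$.
\end{defs}

We have $\E[D]=\mathrm{Var}[X(1)]$, and $D=\int_0^1\sigma^2(t)\,dt$ if $dX=\sigma(t)\,dW$. By the Doob and Burkholder--Davis--Gundy (BDG) inequalities, $\sup_t X^4(t)$ and $D^2$ are integrable. We write
\[
H(t)=\max_{s\le t}X(s),\qquad L(t)=\min_{s\le t}X(s),\qquad Z=(H,L,C)=(H(1),L(1),X(1)).
\]
The possible values of $Z$ are the \emph{states} $z=(h,l,c)$ with $l\le0\le h$ and $l\le c\le h$. Changing $X$ into $-X$ acts on them by the \emph{reflection} $(h,l,c)\mapsto(-l,-h,-c)$.

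\begin{exam}\label{stopped}
Let $W$ be a standard Wiener process in some filtration, and let $\tau$ be a stopping time with $\E[\sup_{t\le\tau}W^4(t)]<\infty$. Then $X(t)=W(\tau\wedge\frac{t}{1-t})$ belongs to $\M$ and has $D=\tau$. We call it the Wiener process stopped at $\tau$. Conversely, by the Dambis--Dubins--Schwarz theorem, every $X\in\M$ has the same $(Z,D)$ as such a process on an extended probability space (Revuz and Yor, 1999, Section~V.1).
\end{exam}

The class $\M$ is closed under multiplication by constants and under finite mixtures, with the component chosen at time $0$. It is also closed under \emph{gluing}, in which $n$ independent members are run one after another, each at $n$ times its original speed.

A \emph{grid} is a sequence of stopping times $0=t_0\le t_1\le\dots\le t_n=1$. Each piece $X((t_{i-1}+t)\wedge t_i)-X(t_{i-1})$ belongs to $\M$. We denote its high, low and close by $Z_i=(H_i,L_i,C_i)$ and its integrated variance by $D_i$, so that $D=\sum_i D_i$.

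\subsection{Model-free OHLC estimators}

\begin{defs}
A one-interval \emph{OHLC estimator} is a Borel function $F(Z)$. It is \emph{homogeneous} if $F(\lambda z)=\lambda^2F(z)$ for all $\lambda>0$. It is \emph{unbiased for $X$} if it is integrable and $\E[F(Z)]=\E[D]$. It is \emph{model-free} if it is unbiased for every $X\in\M$.
\end{defs}

\begin{exam}\label{exit}
The Parkinson, R\&S and G\&K estimators are, respectively,
\begin{gather*}
(H-L)^2/(4\ln2),\qquad H(H-C)+L(L-C),\\
0.511(H-L)^2-0.019\,[C(H+L)-2HL]-0.383\,C^2 .
\end{gather*}
Stop $W$ when it leaves $(-1,1)$. Then $\E[D]=1$, and $\min(H,|L|)$ has density $2/(1+y)^2$ on $(0,1)$, by \eqref{ruin} in the Appendix. The three estimators have expectations $0.721$, $0.614$ and $0.613$. If $n$ copies of this process are glued, the mean squared errors of the summed estimators grow like $n^2$. That of the realized variance grows like $n$.
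\end{exam}

\begin{defs}
For real $\alpha$, let
\begin{align}
\hat D_\alpha(Z)&=C^2+\alpha\,[H(H-2C)+L(L-2C)]\label{est}\\
&=\alpha\,[(H-C)^2+(C-L)^2]+(1-2\alpha)\,C^2,\notag
\end{align}
and let $V_\alpha=\sum_{i=1}^n\hat D_\alpha(Z_i)$.
\end{defs}

The realized variance is $V_0$. The estimator of the Introduction corresponds to
\[
\aW=\frac1{4-4\ln2}=0.8147228\ldots
\]
Since $(H-C)^2+(C-L)^2\ge C^2$, the estimators with $0\le\alpha\le1$ are nonnegative.

\subsection{Mean squared error}

We introduce the polynomials
\begin{equation}\label{polys}
\begin{aligned}
A&=2c^3(h+l)-\tfrac12(h^4+l^4),\\
B&=(h+l)^2\big[6c^2-2c(h+l)-\tfrac32(h-l)^2\big],\\
\Phi&=3(h^4+l^4)-4c(h^3+l^3),\\
G_\alpha&=c^4-2\alpha A+\alpha^2B .
\end{aligned}
\end{equation}
They are homogeneous of degree four and symmetric in $h$ and $l$, hence invariant under the reflection. Differentiation gives
\begin{equation}\label{deriv}
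\begin{gathered}
\partial_hA=2(c^3-h^3),\qquad \partial_hB=6(h+l)(c-h)(2c+h-l),\qquad \partial_h\Phi=12h^2(h-c),\\
\partial_c^2G_\alpha=12\,[c-\alpha(h+l)]^2,\qquad \partial_c^2\Phi=0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{mse}
For every $X\in\M$ we have $\E[\Phi(Z)]=0$. For every grid and every real $\alpha$,
\begin{equation}\label{msef}
\E[V_\alpha]=\E[D],\qquad \E[(V_\alpha-D)^2]=\frac23\sum_{i=1}^n\E[G_\alpha(Z_i)].
\end{equation}
\end{theorem}

\begin{proof}
Let $p(h,l,c)$ be a polynomial with $p(0)=0$, such that $\partial_hp=0$ when $c=h$ and $\partial_lp=0$ when $c=l$. The measure $dH(t)$ is carried by $\{X(t)=H(t)\}$, and $dL(t)$ by $\{X(t)=L(t)\}$. So It\^o's formula reduces to
\begin{equation}\label{ito}
p(Z)=\int_0^1\partial_cp\;dX+\frac12\int_0^1\partial_c^2p\;d\langle X\rangle ,
\end{equation}
with the derivatives evaluated at $(H(t),L(t),X(t))$. If $p$ has degree at most four, the stochastic integral has mean zero. This follows from the BDG inequality, since $\E[\sup_t|X(t)|^3D^{1/2}]<\infty$ by H\"older's inequality.

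The polynomials $\Phi$, $\hat D_\alpha$ and $G_\alpha$ satisfy these conditions. The first gives $\E[\Phi(Z)]=0$. The second gives
\begin{equation}\label{error}
\hat D_\alpha(Z)-D=2\int_0^1\big[X(t)-\alpha(H(t)+L(t))\big]\,dX(t).
\end{equation}
By the It\^o isometry, and then \eqref{ito} for $G_\alpha$,
\[
\E[(\hat D_\alpha-D)^2]=4\,\E\int_0^1\big[X(t)-\alpha(H(t)+L(t))\big]^2d\langle X\rangle(t)=\frac23\,\E[G_\alpha(Z)].
\]
On a grid, the errors $\hat D_\alpha(Z_i)-D_i$ are square-integrable stochastic integrals over disjoint intervals. They are therefore centered and orthogonal, which proves \eqref{msef}.
\end{proof}

\begin{rem}
By \eqref{msef}, the mean squared error of $V_\alpha$ can itself be estimated without bias from the same OHLC data.
\end{rem}

\begin{defs}
The \emph{guaranteed ratio} of $V_\alpha$ is
\[
\kappa(\alpha)=\sup_{X\in\M,\;X\not\equiv0}\frac{\E[G_\alpha(Z)]}{\E[C^4]} .
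\]
We put $\kappa_*=\inf_\alpha\kappa(\alpha)$.
\end{defs}

By Theorem~\ref{mse}, $\kappa(\alpha)$ is the smallest constant such that
\begin{equation}\label{guar}
\E[(V_\alpha-D)^2]\le\kappa(\alpha)\,\E[(V_0-D)^2]\qquad\text{for all }X\in\M\text{ and all grids.}
\end{equation}
It is finite by Doob's inequality. It is a supremum of convex quadratic functions of $\alpha$, hence convex, and $\kappa(0)=1$.

\subsection{Homogeneous model-free estimators}

Let $\nu$ be the sum of the volume measure on the interior $\{l<0<h,\ l<c<h\}$ of the state space and the measures $dh\,dl$ on its two faces $\{c=h\}$ and $\{c=l\}$. We call $X\in\M$ \emph{regular} if the law of $Z$ is absolutely continuous with respect to $\nu$.

\begin{theorem}\label{rigid}
Let $F$ be unbiased for every regular $X$. Suppose that, for each $\lambda>0$, we have $F(\lambda z)=\lambda^2F(z)$ for $\nu$-almost all $z$. Then there are constants $\alpha,\beta$ such that
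\begin{equation}\label{two}
F(h,l,c)=c^2+\alpha\,h(h-2c)+\beta\,l(l-2c)\qquad\nu\text{-almost everywhere.}
\end{equation}
If $F$ is also invariant under the reflection, $\nu$-almost everywhere, then $\alpha=\beta$.
\end{theorem}

The proof is given in Appendix~\ref{apprigid}. A general homogeneous estimator is specified by an arbitrary function of two angles, which Saichev et al.\ (2009) call its diagram. For model-free estimators, only two constants remain free.

\section{Guaranteed efficiency of model-free OHLC estimators}

The extreme cases will be those in which the close equals the high or the low. For a function $p$ of the state, we therefore write $\bar p(y)=p(1,-y,1)$. From \eqref{polys},
\begin{equation}\label{bars}
\begin{aligned}
\bar A(y)&=\tfrac32-2y-\tfrac12y^4, &\qquad \bar A'(y)&=-2(1+y)(1-y+y^2),\\
\bar B(y)&=\tfrac12(1-y)^3(5+3y), & \bar B'(y)&=-6(1+y)(1-y)^2,\\
\bar\Phi(y)&=3y^4+4y^3-1, & \bar\Phi'(y)&=12(1+y)y^2 .
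\end{aligned}
\end{equation}
Let $q_*=0.560425\ldots$ be the positive root of $3q^4+4q^3=1$. We shall use the following rounded values.
\begin{center}
\begin{tabular}{c|ccc}
$q$ & $\bar A(q)$ & $\bar B(q)$ & $\bar\Phi(q)$\\ \hline
$q_*$ & $0.329826$ & $0.283744$ & $0$\\
$7/12$ & $0.275439$ & $0.244141$ & $0.141348$\\
$2/3$ & $0.067901$ & $0.129630$ & $0.777778$
\end{tabular}
\end{center}

\subsection{An inequality between the high, low and close values}

For $\alpha>0$, no inequality $G_\alpha\le\kappa c^4$ holds at all states, because $G_\alpha(1,-1,0)=2\alpha$. But $\Phi(Z)$ has mean zero, so we may first subtract any multiple of $\Phi$.

\begin{theorem}\label{point}
Let $\alpha\ge\frac12$, $\eta>0$ and $d=1/(\eta+3\alpha)$. Suppose that
\begin{equation}\label{cond}
\eta\,(2\eta+6\alpha-4+d)\ge1 .
\end{equation}
Put $\Gamma=G_\alpha-\frac13\alpha(1+\eta)\Phi$. Then, at every state,
\[
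\Gamma(h,l,c)\le c^4\max_{y\ge0}\bar\Gamma(y).
\]
Consequently $\kappa(\alpha)\le\max_{y\ge0}\bar\Gamma(y)$.
\end{theorem}

\begin{proof}
For $c=0$ the claim follows from
\begin{equation}\label{top}
\Gamma(h,l,0)=-\alpha\eta(h^4+l^4)-\tfrac32\alpha^2(h^2-l^2)^2 .
\end{equation}
Otherwise, by reflection and homogeneity, we may take $c=1$, $h\ge1$ and $l=-k\le0$. The terms of degree four in $\Gamma(h,-k,1)$ are those of \eqref{top}. This function therefore tends to $-\infty$ at infinity, and it attains its maximum over $h\ge1$, $k\ge0$. It suffices to show that a maximum point has $h=1$.

By \eqref{deriv} and the symmetry in $h$ and $l$,
\[
\partial_h\Gamma=-2\alpha(h-1)\,e_1,\qquad \partial_k\Gamma=-2\alpha(k+1)\,e_2,
\]
where
\begin{align*}
e_1&=2\eta h^2-2h-2+3\alpha(h-k)(2+h+k),\\
e_2&=2\eta k^2+2k-2+3\alpha(h-k)(2-h-k).
\end{align*}
Suppose that a maximum point has $h>1$, so that $e_1=0$ there. For $k=0$ we would have $e_1=(2\eta+3\alpha)h^2+(6\alpha-2)h-2>0$. Hence $k>0$, and $e_2=0$ as well. Since
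\[
e_1-e_2=2(h+k)\,[(\eta+3\alpha)(h-k)-1],
\]
we get $h-k=d$. Thus $k>1-d>0$ and $h^2+k^2>2-2d+d^2$. Using $3\alpha d=1-\eta d$, we obtain
\begin{align*}
\tfrac12(e_1+e_2)=\eta(h^2+k^2-2d)-d&>\eta(2-4d+d^2)-d\\
&=d\,[\eta(2\eta+6\alpha-4+d)-1]\ge0 .
\end{align*}
This contradicts $e_1=e_2=0$. The bound on $\kappa(\alpha)$ follows from $\E[G_\alpha(Z)]=\E[\Gamma(Z)]$.
\end{proof}

\subsection{Least favorable processes}

The high and the low help least when the price stops at one extreme as soon as the opposite extreme is comparatively small. Appendix~\ref{appworst} constructs such processes and proves the following bound.

\begin{theorem}\label{lower}
For $q_*<q<1$, put $w=4(1-q^3)/\bar\Phi(q)$ and
\[
a(q)=\frac{6-2q+q^2-\frac23q^3+w\bar A(q)}{4+w},\qquad
b(q)=\frac{8+2(1-q)^3+w\bar B(q)}{4+w}.
\]
Then $\kappa(\alpha)\ge1-2\alpha\,a(q)+\alpha^2\,b(q)$ for every real $\alpha$.
\end{theorem}

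In particular, $\kappa(\alpha)\to\infty$ as $|\alpha|\to\infty$, so the infimum $\kappa_*$ is attained.

\subsection{Comparison with the realized variance}

\begin{theorem}\label{dom}
The best constant $\kappa(\alpha)$ in \eqref{guar} has the following properties.
\begin{enumerate}
\item[(i)] For $\frac12\le\alpha\le\frac45$,
\[
\kappa(\alpha)=1-\alpha\,(3-4q_*-q_*^4)+\tfrac12\alpha^2(1-q_*)^3(5+3q_*).
\]
In particular, $\kappa(\frac12)=(1+q_*)^4/8=0.7411\ldots$ and $\kappa(\frac45)=0.6538\ldots$
\item[(ii)] $0.6509<\kappa_*\le\kappa(\aW)<0.6518$. In particular, \eqref{main} holds.
\item[(iii)] $\kappa(1)\le\frac{23}{24}$, and $\kappa(\alpha)<1$ for all $0<\alpha\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we apply Theorem~\ref{point}. By \eqref{bars},
\begin{gather*}
\bar\Gamma(0)=1-3\alpha+\tfrac52\alpha^2+\tfrac13\alpha(1+\eta),\\
\bar\Gamma'(y)=-2\alpha(1+y)\,\big[3\alpha(1-y)^2-2(1-y)+2\eta y^2\big].
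\end{gather*}
Given $q$, we choose
\begin{equation}\label{eta}
\eta=\frac{(1-q)\,[2-3\alpha(1-q)]}{2q^2},
\end{equation}
which makes $q$ a root of the quadratic in brackets in $\bar\Gamma'$. It is the larger root if
\begin{equation}\label{vertex}
q>\frac{3\alpha-1}{3\alpha+2\eta}.
\end{equation}
In that case $q$ is the only local maximum of $\bar\Gamma$ on $(0,\infty)$. So, under \eqref{cond} and \eqref{vertex},
\begin{equation}\label{ub}
\kappa(\alpha)\le\max\{\bar\Gamma(0),\bar\Gamma(q)\}.
\end{equation}
In cases (i) and (ii) below we have $\alpha<0.82$ and $\eta>0.6$. The right side of \eqref{vertex} is then less than $0.4$, so \eqref{vertex} holds.

(i) Take $q=q_*$. Then $\eta\approx1.39957-0.92283\,\alpha$, and $d>0.32$ on the given range of $\alpha$. The function $\eta(2\eta+6\alpha-3.68)$ is concave in $\alpha$. It exceeds $1.12$ at $\alpha=\frac12$ and $1.61$ at $\alpha=\frac45$, so \eqref{cond} holds. Since $\bar\Phi(q_*)=0$, we have $\bar\Gamma(q_*)=\bar G_\alpha(q_*)$, which is the stated expression. Moreover,
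\[
\bar\Gamma(q_*)-\bar\Gamma(0)\ge\alpha\,(1.540-1.909\,\alpha)>0 .
\]
Hence $\kappa(\alpha)\le\bar G_\alpha(q_*)$. For the reverse inequality, let $q\downarrow q_*$ in Theorem~\ref{lower}. Then $w\to\infty$, so $a(q)\to\bar A(q_*)$ and $b(q)\to\bar B(q_*)$.

(ii) Take $\alpha=\aW$ and $q=\frac7{12}$. Then $\eta=0.60097\ldots$, and the left side of \eqref{cond} exceeds $1.45$. We find $\bar\Gamma(0)=0.6500\ldots$ and $\bar\Gamma(q)=0.65178\ldots$, which gives the upper bound. For the same $q$, Theorem~\ref{lower} has $w=22160/977$, $a(q)=0.42308\ldots$ and $b(q)=0.51279\ldots$ Minimizing over $\alpha$ gives
\[
\kappa_*\ge1-a^2(q)/b(q)=0.65092\ldots
\]

(iii) Take $\alpha=1$ and $q=\frac23$. Then $\eta=\frac38$, the left side of \eqref{cond} exceeds $1.14$, and the right side of \eqref{vertex} is $\frac8{15}$. Here $\bar\Gamma(0)=\frac{23}{24}$ and $\bar\Gamma(q)=0.637\ldots$, so $\kappa(1)\le\frac{23}{24}$ by \eqref{ub}. The last claim follows from convexity and $\kappa(0)=1$.
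\end{proof}

\begin{rem}
The gain cannot be obtained from close prices. Glue $n$ copies of the process of Example~\ref{exit}. Then $D$ is independent of $(C_1,\dots,C_n)$ and $V_0=n=\E[D]$. No function of the closes has a smaller mean squared error than $V_0$ for this process.
\end{rem}

\begin{rem}
The same constants apply to weighted sums, such as moving averages. Let the weights $u_i\ge0$ be bounded and known at the times $t_{i-1}$. Multiplying the $i$-th piece of $X$ by $\sqrt{u_i}$ gives another member of $\M$. For it, \eqref{guar} compares $\sum u_i\hat D_\alpha(Z_i)$ with $\sum u_iC_i^2$ as estimators of $\sum u_iD_i$.
\end{rem}

\section{Most efficient estimators among all functions of the OHLC prices}

The estimators $V_\alpha$ treat each interval separately. A general estimator could use the whole record to learn about the process, or could trade bias for variance. We now show that this does not improve the guarantee. In this section the grid is $t_i=i/n$.

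\begin{defs}
A Borel function $T_n(Z_1,\dots,Z_n)$ \emph{guarantees} the ratio $\kappa$ if
\[
\E[(T_n-D)^2]\le\kappa\,\E[(V_0-D)^2]\qquad\text{for all }X\in\M .
\]
We denote by $\kappa_n$ the infimum of the ratios guaranteed by such functions.
\end{defs}

\begin{theorem}\label{minimax}
We have $\kappa_n\le\kappa_*$ for every $n$, and $\lim_{n\to\infty}\kappa_n=\kappa_*$. Moreover, for each fixed $n$, an estimator that is unbiased for all $X\in\M$ cannot guarantee a ratio smaller than $\kappa_*$.
\end{theorem}

The proof first extracts an unbiased one-interval estimator from the sequence $T_n$, by the projection of H\'ajek (1968). A related reduction appears in the information bounds of Zhang (2005). The proof then makes this estimator homogeneous, in the manner of the Hunt--Stein theorem. We use the Markov--Kakutani theorem: commuting continuous affine maps of a nonempty compact convex subset of a locally convex space into itself have a common fixed point (Dunford and Schwartz, 1958, Section~V.10).

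\begin{proof}
The estimator $V_\alpha$ with a minimizing $\alpha$ shows that $\kappa_n\le\kappa_*$. Suppose that $T_n$ guarantees $\kappa$ for infinitely many $n$. We must show that $\kappa\ge\kappa_*$.

By a \emph{law} we mean the distribution $P$ of $(Z,D)$ for some $X\in\M$, and we put $m(P)=\E_P[(C^2-D)^2]$. We call a function $F(Z)$ \emph{good for $P$} if
\[
\E_P[F-D]=0,\qquad \E_P[(F-D)^2]\le\kappa\,m(P).
\]
Let $R=T_n-\sum_iD_i$. By gluing, if the pairs $(Z_i,D_i)$ are independent with a common law $P$, then
\begin{equation}\label{iid}
\E[R^2]\le\kappa\,n\,m(P).
\end{equation}
Averaging $T_n$ over permutations of its arguments preserves \eqref{iid}, so we may take $T_n$ symmetric.

\medskip\noindent\emph{Step 1: reduction to one interval.}
Fix laws $P_1,\dots,P_k$ with $k\ge2$. For a probability vector $\theta$, let $P_\theta=\sum_j\theta_jP_j$, and write $\E_j$ and $\E_\theta$ for the corresponding expectations. Let $\mathcal U$ be the closed affine subspace of $L^2(P_1+\dots+P_k)$ formed by the functions $F(Z)$ with $\E_j[F-D]=0$ for all $j$. We claim that, for every strictly positive $\theta^0$, some $F\in\mathcal U$ satisfies
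\begin{equation}\label{step1}
\E_{\theta^0}[(F-D)^2]\le\kappa\,m(P_{\theta^0}).
\end{equation}

For strictly positive $\theta$, take the $n$ pairs independent with law $P_\theta$, and put
\[
g_\theta(Z_1,D_1)=\E_\theta[R\mid Z_1,D_1]-\E_\theta[R],\qquad \chi(\theta)=\E_\theta[R]/n .
\]
The function $g_\theta$ has the form $F_\theta(Z_1)-D_1$. It is a polynomial in $\theta$ with coefficients in $L^2(P_{\theta^0})$, since $P_j\le P_{\theta^0}/\theta_j^0$. The variables $g_\theta(Z_i,D_i)$ are the projections of $R$ on $n$ mutually orthogonal subspaces. Hence Bessel's inequality, the Schwarz inequality and \eqref{iid} give
\[
\E_\theta[g_\theta^2]\le\kappa\,m(P_\theta),\qquad |\chi(\theta)|\le\sqrt{\kappa\,m(P_\theta)/n}.
\]
Let $\partial_{jj'}$ be the derivative along the simplex that increases $\theta_j$ and decreases $\theta_{j'}$. Differentiating the product measure $P_\theta^{\otimes n}$ and using symmetry, we get
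\[
\partial_{jj'}\chi(\theta)=\E_j[g_\theta]-\E_{j'}[g_\theta].
\]

Fix $\epsilon>0$. Let $\pi$ be a smooth probability density on the simplex, with compact support in the set where $(1+\epsilon)^{-1}<\theta_j/\theta_j^0<1+\epsilon$ for all $j$. Put $g=\int g_\theta\,\pi(\theta)\,d\theta$. Jensen's inequality and integration by parts give
\[
\E_{\theta^0}[g^2]\le(1+\epsilon)^2\kappa\,m(P_{\theta^0}),\qquad
\E_j[g]-\E_{j'}[g]=-\int\chi\,\partial_{jj'}\pi\,d\theta=O(n^{-1/2}).
\]
Subtract the constant $\E_{\theta^0}[g]$ from $g$. The first bound is preserved, and now $\E_j[g]=O(n^{-1/2})$ for every $j$. The functions of the form $F(Z)-D$ make up a weakly closed subset of $L^2(P_{\theta^0})$. Taking weak limit points, first as $n\to\infty$ and then as $\epsilon\to0$, proves \eqref{step1}.

\medskip\noindent\emph{Step 2: one estimator for finitely many laws.}
Put $J_j(F)=\E_j[(F-D)^2]-\kappa\,m(P_j)$. The function $\max_jJ_j$ is convex, continuous and coercive on the nonempty set $\mathcal U$, so it attains its minimum $v$. The convex set
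\[
\{y\in\mathbb R^k:\ \text{there is }F\in\mathcal U\text{ with }y_j\ge J_j(F)\text{ for all }j\}
\]
is disjoint from the open convex set $\{y:\max_jy_j<v\}$. A separating hyperplane yields a probability vector $\theta$ with $\sum_j\theta_jJ_j\ge v$ on $\mathcal U$.

Suppose that $v>0$. Each $J_j$ is bounded below. For small $s>0$, the strictly positive vector $\theta_j^0=(1-s)\theta_j+s/k$ therefore satisfies $\sum_j\theta_j^0J_j\ge v/2$ on $\mathcal U$. This contradicts \eqref{step1}. Thus $v\le0$, and a single $F$ is good for all of $P_1,\dots,P_k$.

\medskip\noindent\emph{Step 3: one homogeneous estimator for all regular laws.}
Appendix~\ref{appexit} provides a regular law $P_0$ under which the distribution $\nu_0$ of $Z$ is equivalent to $\nu$. For a regular law $P$, let $\K_P$ be the set of $F\in L^2(\nu_0)$ that are good for $P$. This set is convex. It is also closed. Indeed, a convergent sequence has a subsequence converging $P$-almost surely; the second-moment bound passes to the limit by Fatou's lemma, and the mean by uniform integrability.

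Each $\K_P$ is thus weakly closed, and $\K_{P_0}$ is bounded, hence weakly compact. By Step~2, these sets have the finite intersection property. Their intersection $\K$ over all regular laws is therefore nonempty, convex and weakly compact.

The regular laws are preserved by $X\mapsto\lambda X$ and $X\mapsto-X$. So the commuting affine maps
\[
F\mapsto\lambda^{-2}F(\lambda\,\cdot)\quad(\lambda>0),\qquad F(h,l,c)\mapsto F(-l,-h,-c)
\]
send $\K$ into itself. The underlying changes of variables preserve $\nu$-null sets. The graph of each map in $\K\times\K$ is therefore closed in norm, by passage to almost everywhere convergent subsequences. Being convex, the graph is weakly closed. Since $\K$ is weakly compact, each map is weakly continuous on $\K$.

The Markov--Kakutani theorem now gives a common fixed point. By Theorem~\ref{rigid}, it equals some $\hat D_\alpha$ almost everywhere. For this $\alpha$, Theorem~\ref{mse} yields
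\begin{equation}\label{reg}
\E[G_\alpha(Z)]\le\kappa\,\E[C^4]\qquad\text{for every regular }X.
\end{equation}

\medskip\noindent\emph{Step 4: removal of regularity.}
Represent any $X\in\M$ as $W$ stopped at $\tau$, and let $Z(t)$ be the state of $W$ at time $t$. Let $U$ be uniform on $(0,1)$ and independent of everything else, and let $0<\delta\le1$. If a Borel set $S$ has zero volume, then
\[
\Pr\{Z(\tau+\delta U)\in S\}\le\frac1\delta\int_0^\infty\Pr\{Z(t)\in S\}\,dt=0 .
\]
So $W$ stopped at $\tau+\delta U$ is regular and satisfies \eqref{reg}. Let $\delta\to0$. Since $\sup_{t\le\tau+1}W^4(t)$ is integrable, dominated convergence gives \eqref{reg} for $X$. Hence $\kappa\ge\kappa(\alpha)\ge\kappa_*$.

\medskip
Finally, let $n$ be fixed, and let $T_n$ be unbiased and guarantee $\kappa$. Consider martingales that move only in the first interval. They show that $F(z)=T_n(z,0,\dots,0)$ is good for every law. So $\K$ is nonempty, and Steps~3 and~4 again give $\kappa\ge\kappa_*$.
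\end{proof}

\section{Properties of the estimators for the Wiener process and for processes with jumps}

\subsection{Efficiency and bias for the Wiener process}

The value $\aW$ comes from the Wiener process, and not from the worst case.

\begin{theorem}\label{wiener}
Let $X(t)=\sigma\,[\gamma t+W(t)]$. Then
\[
\E[\hat D_\alpha]=\sigma^2\,[1+(1-\alpha)\gamma^2].
\]
For $\gamma=0$,
\[
\mathrm{Var}[\hat D_\alpha]=2\sigma^4\,[1-2\alpha+(4-4\ln2)\alpha^2],
\]
and $\hat D_{\aW}$ has the smallest variance among all homogeneous model-free estimators. This variance is $2(1-\aW)\sigma^4=0.3705\ldots\sigma^4$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. The identity \eqref{error} holds for any continuous semimartingale starting at zero. By time reversal, $X(t)-H(t)$ has the law of $L(t)$, so $\E[H(t)+L(t)]=\gamma t$. The mean of \eqref{error} is therefore $2\gamma\int_0^1(1-\alpha)\gamma t\,dt=(1-\alpha)\gamma^2$.

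Let $\gamma=0$. By Theorem~\ref{rigid}, a homogeneous model-free estimator has the form \eqref{two}. By \eqref{ito}, the It\^o isometry and scaling, its variance is
\[
4\int_0^1\E\big[(X(t)-\alpha H(t)-\beta L(t))^2\big]\,dt=2\,\E[(C-\alpha H-\beta L)^2].
\]
This is convex and symmetric in $(\alpha,\beta)$, so we may take $\alpha=\beta$ when minimizing. The result follows from the moments $\E[H^2]=\E[L^2]=1$, $\E[HC]=\E[LC]=\frac12$ and $\E[HL]=1-2\ln2$ (Garman and Klass, 1980).
\end{proof}

For the driftless Wiener process, $\hat D_{\aW}$ is thus $5.40$ times as efficient as $C^2$. By conditioning, the same factor holds for any stochastic volatility independent of $W$. The bias caused by a constant drift is also $5.40$ times smaller than that of $C^2$. The estimator $\hat D_1$ has no such bias. It shares this property with the R\&S estimator, and it is model-free in addition.

The table compares the estimators. Its last column gives the ratio guaranteed for all $n$ by the summed estimator.
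\begin{center}
\begin{tabular}{l|ccc}
Estimator & Variance for $W$ & Mean in Example~\ref{exit} & Guaranteed ratio\\ \hline
$C^2$ & $2$ & $1$ & $1$\\
Parkinson & $0.407$ & $0.721$ & $\infty$\\
R\&S & $0.331$ & $0.614$ & $\infty$\\
G\&K & $0.27$ & $0.613$ & $\infty$\\
$\hat D_{1/2}$ & $0.614$ & $1$ & $0.7411\ldots$\\
$\hat D_{\aW}$ & $0.371$ & $1$ & $<0.6518$\\
$\hat D_1$ & $0.455$ & $1$ & $\le23/24$
\end{tabular}
\end{center}

\begin{rem}
The most efficient homogeneous estimator of Saichev et al.\ (2009) has variance $0.258$ for $W$. By Theorem~\ref{wiener}, it cannot be model-free. As in Example~\ref{exit}, its sum therefore guarantees no finite ratio uniformly in $n$. The increase from $0.258$ to $0.371$ is the cost, among homogeneous estimators, of being unbiased for every continuous martingale.
\end{rem}

\subsection{Processes with jumps}

If arbitrary jumps are allowed, an unbiased estimator cannot use the high and the low at all. Call a martingale \emph{elementary} if it starts at zero, is piecewise constant and has finitely many possible paths. Its quadratic variation is the sum of its squared jumps, and has mean $\E[C^2]$.

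\begin{theorem}
If $\E[F(Z)]=\E[C^2]$ for every elementary martingale, then $F(h,l,c)=c^2+bc$ for a constant $b$.
\end{theorem}

\begin{proof}
Put $N=F-c^2$ and $f_z(y)=N(h\vee y,\,l\wedge y,\,y)$. Every state $z=(h,l,c)$ is reached with positive probability by an elementary martingale, through jumps to $h$, to $l$ and to $c$. On that event, add one centered jump to two values $y_1<c<y_2$. The mean of $N$ remains zero, so the chords of $f_z$ over $[y_1,c]$ and $[c,y_2]$ have equal slopes. Hence $f_z$ is affine.

If a jump leads from $z$ to $z'$, then $f_z$ and $f_{z'}$ agree on a half-line, and so they coincide. All the $f_z$ therefore equal $f_0$. Since $N(0)=0$, we have $f_0(y)=by$, and $N(z)=f_z(c)=bc$.
\end{proof}

\section{Conclusions}

The advantage of OHLC estimators over squared returns does not depend on the Wiener model. The estimator $V_{\aW}$ is unbiased for every continuous martingale in $\M$, and on every grid it reduces the mean squared error of the realized variance by at least $34.8\%$. No estimator can guarantee a reduction of $35\%$ for arbitrarily many intervals. The same estimator is the most efficient homogeneous model-free one for the Wiener process, where the reduction is about $81\%$.

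Two questions remain. First, Theorem~\ref{minimax} identifies the best guarantee exactly as $\min_\alpha\kappa(\alpha)$, but we have located this number only to within $0.001$ and have no closed form for it. Second, \eqref{main} concerns martingales whose extremes are recorded exactly. It would be useful to know which guarantees survive a general drift, discrete trading and bid--ask noise.

\appendix
\numberwithin{equation}{section}

\section{Extremes of stopped Wiener processes}

Throughout the Appendix, $Z(t)=(H(t),L(t),W(t))$ is the state of a standard Wiener process.

\subsection{Exit from an interval}\label{appexit}

Let a Wiener process start at $x>l$, and let $M$ be its maximum before it first hits $l$. Optional stopping gives
\begin{equation}\label{ruin}
\Pr\{M\ge y\}=\frac{x-l}{y-l},\qquad y\ge x .
\end{equation}
Thus $M$ has density $(x-l)/(y-l)^2$. The reflected statement holds for the minimum.

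Let $\xi,\zeta$ be independent unit exponential variables, known at time $0$, and let $\rho$ be the exit time of $W$ from $(-\zeta,\xi)$. By \eqref{ruin}, $Z(\rho)$ lies on the faces $c=h$ and $c=l$, with respective densities
\begin{equation}\label{faces}
e^{l-h}\frac{h}{(h-l)^2}\qquad\text{and}\qquad e^{l-h}\frac{|l|}{(h-l)^2}.
\end{equation}
These are positive and continuous on the quadrant $\{l<0<h\}$.

For fixed $t>0$, the state $Z(t)$ has a density in the interior of the state space, given by the classical reflection series (see the Appendix of Saichev et al., 2009). This density is real analytic on a connected open set, so it is positive almost everywhere. The equal mixture of $W$ stopped at $1$ and $W$ stopped at $\rho$ therefore has a distribution of $Z$ equivalent to $\nu$. This is the law $P_0$ used in Section~4.

\subsection{Proof of Theorem~\ref{rigid}}\label{apprigid}

Put $N=F-c^2$, so that $\E[N(Z)]=0$ for every regular $X$. Let $N^+(h,l)=N(h,l,h)$ and $N^-(h,l)=N(h,l,l)$. By \eqref{faces}, these functions are locally integrable on the quadrant $\{l<0<h\}$. Define locally integrable functions $f,g$ on the quadrant by
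\[
N^+=hf+g,\qquad N^-=lf+g .
\]

Let $S$ be a bounded Borel set of interior states. Compare stopping at time $1$ with the rule that, on the event $\{Z(1)\in S\}$, continues until $W$ leaves $(L(1),H(1))$. Both processes are regular, so $N$ has mean zero for both. Given $Z(1)=(h,l,c)\in S$, the final value of $N$ under the second rule has mean $cf(h,l)+g(h,l)$. Since $S$ is arbitrary,
\begin{equation}\label{affine}
N(h,l,c)=c\,f(h,l)+g(h,l)\qquad\nu\text{-almost everywhere.}
\end{equation}

Next, let $S$ be a bounded Borel subset of the face $c=h$, and let $\delta>0$. Compare stopping at $\rho$ with the rule that, on $\{Z(\rho)\in S\}$, continues until $W$ leaves $(L(\rho),H(\rho)+\delta)$. By \eqref{ruin}, both processes are regular, and for almost all $(h,l)$,
\[
\frac{N^+(h,l)}{h-l}=\frac{N^+(h+\delta,l)}{h+\delta-l}+\int_h^{h+\delta}\frac{N^-(y,l)}{(y-l)^2}\,dy .
\]
Divide by $\delta$ and let $\delta\to0$. In the sense of distributions on the quadrant,
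\[
\partial_h\!\left(\frac{N^+}{h-l}\right)+\frac{N^-}{(h-l)^2}=0 .
\]
In terms of $f$ and $g$, this equation and its reflected version read
\begin{equation}\label{pde}
h\,\partial_hf+\partial_hg=0,\qquad l\,\partial_lf+\partial_lg=0 .
\end{equation}
Cross-differentiation gives $(h-l)\,\partial_h\partial_lf=0$, so $\partial_h\partial_lf=0$.

As distributions, $f$ and $g$ are homogeneous of degrees one and two. They satisfy Euler's relations
\[
h\,\partial_hf+l\,\partial_lf=f,\qquad h\,\partial_hg+l\,\partial_lg=2g .
\]
Differentiating the first relation gives $\partial_h^2f=\partial_l^2f=0$. So $f$ is affine and homogeneous, and we may write $f=-2\alpha h-2\beta l$. The second relation and \eqref{pde} then give $g=\alpha h^2+\beta l^2$. Substituting into \eqref{affine} proves \eqref{two}. The reflection exchanges $\alpha$ and $\beta$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{appworst}

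Fix $q\in(q_*,1)$ and $\epsilon\in(0,q)$. Run $W$ until it leaves $(-\epsilon,1)$. Let $\tau$ be the first time, from that moment on, at which
\[
W=H\ \text{ and }\ |L|\le qH,\qquad\text{or}\qquad W=L\ \text{ and }\ H\le q|L| .
\]

Call a state \emph{balanced} if $q\le|l|/h\le1/q$. The ratio $|L|/H$ decreases only when $W=H$, and increases only when $W=L$. So, once the process is balanced after the initial exit, it stays balanced up to time $\tau$.

The polynomial $\Phi$ is affine in $c$. It equals $h^4\bar\Phi(|l|/h)$ at $c=h$ and $l^4\bar\Phi(h/|l|)$ at $c=l$. Since $\bar\Phi$ is increasing on $[0,\infty)$, every balanced state satisfies
\[
\Phi\ge q^4\,\bar\Phi(q)\,\max(h,|l|)^4,\qquad\text{where }\bar\Phi(q)>0 .
\]
From the first balanced time after the initial exit until $\tau$, the process $\Phi(Z(t))$ is thus a nonnegative local martingale, by \eqref{ito}. It is therefore a supermartingale. Up to that first time, or up to $\tau$ if this comes earlier, we have $|W|\le1$ and $\Phi\le14$. By monotone convergence,
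\[
\E\Big[\sup_{t\le\tau}W^4(t)\Big]\le1+\frac{14}{q^4\,\bar\Phi(q)} .
\]
Hence $\tau$ is finite and the stopped process belongs to $\M$.

Let $Y=\min(H,|L|)/\max(H,|L|)$ at time $\tau$. For each of $p=c^4,A,B,\Phi$, we have $p(Z)=C^4\bar p(Y)$. If the process has become balanced after the initial exit, then $Y=q$. By \eqref{ruin}, the event $\{Y<q\}$ arises in three ways.
\begin{enumerate}
\item The initial exit is at $1$. This has probability $\epsilon/(1+\epsilon)$. The process stops at once, with $C=1$ and $Y\le\epsilon$.
\item The initial exit is at $-\epsilon$, with a high $h<q\epsilon$. The process stops at once, with $C^4=\epsilon^4$.
\item The initial exit is at $-\epsilon$, with a high $h\in(\epsilon/q,1)$, and $W$ returns to $h$ before it reaches $-qh$. Then $C=h$. The high at the initial exit has density $\epsilon/(h+\epsilon)^2$. Given $h$, the variable $Y$ has density $(1+\epsilon/h)/(1+y)^2$ on $(\epsilon/h,q)$.
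\end{enumerate}
Adding the three contributions and using dominated convergence, we obtain
\[
\lim_{\epsilon\to0}\frac3\epsilon\,\E[p(Z);\,Y<q]=3\bar p(0)+\int_0^q\frac{\bar p(y)}{(1+y)^2}\,dy .
\]
The remaining part of $\E[p(Z)]$ is $\bar p(q)\,\E[C^4;\,Y=q]$. Since $\E[\Phi(Z)]=0$ and $\bar\Phi(q)>0$, the quantity $\epsilon^{-1}\E[C^4;\,Y=q]$ also has a finite limit. After an integration by parts,
\begin{equation}\label{limit}
\lim_{\epsilon\to0}\frac3\epsilon\,\E[p(Z)]=4\bar p(0)+\int_0^q\frac{\bar p'(y)}{1+y}\,dy+w\,\bar p(q),
\end{equation}
with a constant $w$ that does not depend on $p$.

We evaluate \eqref{limit} with the help of \eqref{bars}. For $p=\Phi$ it reads $0=-4+4q^3+w\bar\Phi(q)$, which is the stated value of $w$. For $p=c^4$, $A$ and $B$ it gives, respectively,
\[
4+w,\qquad 6-2q+q^2-\tfrac23q^3+w\bar A(q),\qquad 8+2(1-q)^3+w\bar B(q).
\]
Therefore $\E[G_\alpha(Z)]/\E[C^4]\to1-2\alpha\,a(q)+\alpha^2\,b(q)$ as $\epsilon\to0$. \qed

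\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Acciaio, B., M. Beiglb\"ock, F. Penkner, W. Schachermayer and J. Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. \emph{Annals of Applied Probability} 23, 1494--1505.
\item Az\'ema, J. and M. Yor (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Mathematics 721, 90--115.
\item Bollerslev, T., J. Li and Q. Li (2024). Optimal nonparametric range-based volatility estimation. \emph{Journal of Econometrics} 238, 105548.
\item Burkholder, D. L. (1991). Explorations in martingale theory and its applications. \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, 1--66.
\item Christensen, K. and M. Podolskij (2007). Realized range-based estimation of integrated variance. \emph{Journal of Econometrics} 141, 323--349.
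\item Dunford, N. and J. T. Schwartz (1958). \emph{Linear Operators, Part I}. Interscience.
\item Garman, M. B. and M. J. Klass (1980). On the estimation of security price volatilities from historical data. \emph{Journal of Business} 53, 67--78.
\item H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Annals of Mathematical Statistics} 39, 325--346.
\item Kl\"o\ss ner, S. (2008). Estimating volatility using intradaily highs and lows. Working paper, Saarland University.
\item Meilijson, I. (2011). The Garman--Klass volatility estimator revisited. \emph{REVSTAT} 9, 199--212.
\item Ob\l\'oj, J. (2006). A complete characterization of local martingales which are functions of Brownian motion and its maximum. \emph{Bernoulli} 12, 955--969.
\item Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. \emph{Journal of Business} 53, 61--65.
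\item Revuz, D. and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Rogers, L. C. G. and S. E. Satchell (1991). Estimating variance from high, low and closing prices. \emph{Annals of Applied Probability} 1, 504--512.
\item Saichev, A., D. Sornette and V. Filimonov (2009). Most efficient homogeneous volatility estimators. arXiv:0908.1677.
\item Saichev, A., D. Sornette, V. Filimonov and F. Corsi (2014). Bridge homogeneous volatility estimators. \emph{Quantitative Finance} 14, 87--99.
\item Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Annals of Statistics} 33, 2022--2041.
\end{list}

\end{document}
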